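# Jointly Private and Strategy-Proof Spectrum Auction with Constant-Factor Revenue for Conflict Graphs of Bounded Claw Number

Claude

*Autonomous unpublished manuscript*

***Abstract*—A private spectrum auction must hide each bidder from its rivals, although a winner shuts out all of its neighbors. Earlier jointly private allocation mechanisms avoid this difficulty by assuming many copies of each good. We remove that assumption for markets of claw number at most $d$, where no site conflicts with $d+1$ mutually compatible sites. For $0<\varepsilon\le1$ and $n$ single-parameter bidders with verifiable sites, our auction is truthful in expectation and individually rational. It is purely $\varepsilon$-jointly differentially private for both bids and sites, payments included. It uses $O(dn^2\log n)$ real-number operations and pays rebates to some winners. With a single channel, it obtains in expectation an $\Omega(\varepsilon/d^{11})$ fraction of the optimal welfare on every input or, given independent priors, of the optimal non-private revenue. There is no additive loss, and the dependence on $\varepsilon$ is optimal. We also prove a converse. For fixed $\varepsilon$, the conflict graphs with no induced copy of a graph $H$ admit a constant welfare fraction if and only if $H$ is a star or has no edges.**

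## I. Introduction

Spectrum leases are sold repeatedly to the same operators, so whatever one auction reveals can be exploited in the next. A bid discloses the value of a service, and a site discloses where it will be offered. Zhu and Shin [1] therefore asked for an auction that is private, strategy-proof and tractable, and that earns a constant fraction of the optimal revenue. Their mechanism, PASS, turns interference into small bundles of "virtual channels" and runs a randomized greedy algorithm on them.

Three difficulties stand in the way of this goal. The first is that the winners cannot be published. Suppose that $n$ bidders all conflict and that the winner list is $(\varepsilon,\delta)$-differentially private. When everyone bids zero, some bidder wins with probability at most $1/n$. If that bidder alone has a positive value, it still wins with probability at most $e^\varepsilon/n+\delta$. The standard remedy is *joint* differential privacy [5], [6]. Each bidder learns only its own outcome, and is protected against the coalition of all the others.

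The second difficulty is scarcity. Known jointly private mechanisms hide a bidder among many copies of each resource, whereas a spectrum market may have one channel. Moreover, a new bidder displaces its neighbors, which frees their neighbors, and so on. Privacy requires a bound on the whole cascade.

The third difficulty is that the allocation must be exactly monotone in each bid, while the payments must not disclose the other bids.

We overcome these difficulties under one assumption, a bound $d$ on the claw number. Equal interference disks have $d\le5$. Single-minded bidders who want at most $d$ items, including virtual channels, have claw number at most $d$. Weighted matching, with the edges as bidders, has $d\le2$. We need no tiling, no geometry and no bound on the degrees. The contributions are as follows.

- We give a deterministic process for sharing a channel in which the total influence of one bidder is bounded independently of the size of the market.
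- From it we build PACE (PrivAte Competitive Exclusion), a polynomial-time auction that is truthful in expectation and purely $\varepsilon$-jointly private. For $\varepsilon\le1$, it obtains an $\Omega(\varepsilon/d^{11})$ fraction of the optimal welfare or, with independent priors, of the optimal revenue. The fraction depends on neither the number of bidders nor the range of values.
- We show that, with one channel, no jointly private mechanism guarantees more than an $O(\min\{\varepsilon,1/d\})$ fraction.
- We show that, among classes defined by one forbidden induced subgraph, a constant fraction is possible exactly when the claw number is bounded.

Our constants are not optimized and are far too small for deployment.

Section II reviews related work, and Section III gives the model. Section IV analyzes the sharing process, and Section V presents PACE. Section VI proves the impossibility results, and Section VII concludes.

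## II. Related Work

McSherry and Talwar [3] brought differential privacy into mechanism design. Huang and Kannan [4] made the exponential mechanism exactly truthful, but it has an additive loss and is intractable in general. Private spectrum auctions were proposed in [1], [2]. Section III-B explains why the revenue bound stated for PASS cannot hold for small privacy parameters.

Kearns *et al.* [5] defined joint differential privacy. Hsu *et al.* [6] obtained near-optimal allocations for unit-demand bidders when each good has polylogarithmic supply. They also showed that a loss of $o(n)$ is impossible at constant supply. For packing with $m$ resources, [7]–[9] reach additive loss $\alpha n$, the latter two with supply $\tilde O(\sqrt m/(\alpha\varepsilon))$ under approximate privacy. Dinitz *et al.* [10] obtain constant-factor unweighted matchings under local edge privacy, using a logarithmic capacity at each vertex. These results give much better ratios when supply is large, but none applies at unit supply. They coordinate agents through a public private signal, which PACE does not use.

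Several of our tools are borrowed. Replicator and Lotka–Volterra dynamics have been used to find cliques and independent sets [15], [16]. The cancellation in Lemma 3 is a deterministic relative of the stability of random greedy independent sets [17]. That stability holds only in expectation, which is not enough for pure privacy. We treat weight classes separately as in [18], round by contention resolution [19], and use the implicit payments of Babaioff, Kleinberg and Slivkins [14]. The new ingredients are the sensitivity bound, a monotone way to combine weight classes, and the privacy analysis of the rounding.

## III. Problem Formulation

### A. Model

There is a public set $\Theta$ of *sites*, with a symmetric and reflexive conflict relation. A site may be a position, an antenna pattern or a bundle of items. The *claw number* is at most $d\ge1$ if no site conflicts with $d+1$ pairwise non-conflicting sites.

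A trusted seller has one channel, and $\mathcal N=\{1,\dots,n\}$ is the set of bidders. Bidder $i$ has a site $\theta_i$ and a value $v_i\ge0$, and submits a bid $b_i\ge0$. The seller can verify sites, but they are secret from the other bidders. Utility is value received minus payment.

The sites define a conflict graph on $\mathcal N$, and the winners must form an independent set. We write $N(j)$ for the neighbors of $j$, excluding $j$. A public graph with no induced $K_{1,d+1}$ is the special case in which the sites are its vertices.

For $c\in\mathbb R^{\mathcal N}$, define the norm
$$\|c\|=\max_{S\text{ independent}}\ \sum_{j\in S}|c_j|.$$
The optimal welfare is $\|v\|$. The bound on the claw number gives
$$\|\mathbf 1_{N(j)}\|\le d,\qquad \Big\|\Big(\sum_{l\in N(j)}u_l\Big)_{j}\Big\|\le d\,\|u\|_1. \tag{1}$$

Running times count real arithmetic (including $\exp$, $\log$ and rounding), uniform samples, conflict tests and evaluations of virtual values as unit operations.

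### B. Solution Concepts

**Definition 1** (Joint Differential Privacy [5])**.** *A mechanism is $\varepsilon$-jointly private if changing the bid and site of any bidder $i$ changes by a factor of at most $e^\varepsilon$ the probability of every event determined by the allocations and payments of the bidders other than $i$.*

**Definition 2** (Strategy-proofness)**.** *A mechanism is strategy-proof if, whatever the others bid, bidding $v_i$ maximizes the expected utility of bidder $i$ and never gives it negative utility.*

For a nondecreasing $X:[0,\infty)\to[0,1]$, let $\mathrm{Pay}[X](b)=bX(b)-\int_0^bX(s)\,ds$. This is nonnegative, and linear in $X$.

**Theorem 1** ([11])**.** *Suppose that a zero bid has zero expected payment. A mechanism is truthful in expectation if and only if, for any fixed bids of the others, each bidder's winning probability $X$ is nondecreasing in its bid and its expected payment is $\mathrm{Pay}[X]$.*

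Suppose that values lie in $[0,1]$ and that the whole winner list is $(\varepsilon,\delta)$-private. Then $\mathrm{Pay}[X](b)\le X(b)-X(0)\le e^\varepsilon-1+\delta$. Yet $n/2$ distant pairs of bidders with uniform values have optimal revenue at least $n/8$. So the bound $\mathcal{REV}^*/12-O(\ln n)$ stated in [1] is incompatible with small fixed $\varepsilon$ and $\delta$.

For revenue, we assume independent values with known distributions. Each has finite support, or a positive continuous density on a bounded interval. Let $\mathcal{REV}^*$ be the optimal expected revenue without privacy.

**Theorem 2** ([12], [13])**.** *There are nondecreasing functions $\psi_i:[0,\infty)\to[0,\infty)$, the positive parts of the ironed virtual values, with the following properties.*

1. *$\mathcal{REV}^*$ is the expected maximum of $\sum_{i\in S}\psi_i(v_i)$ over feasible winner sets $S$.*
2. *If $q=g\circ\psi_i$, where $g:[0,\infty)\to[0,1]$ is nondecreasing and $g(0)=0$, then $\mathbf E\,\mathrm{Pay}[q](v_i)=\mathbf E[\psi_i(v_i)q(v_i)]$.*

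## IV. Stable Channel Sharing

This section ignores bids and divides the channel fractionally among a set $A\subseteq\mathcal N$.

### A. Internal Competition

The following form of the weighted Caro–Wei bound (cf. [20]) says that a large mass with no heavy independent set must compete with itself.

**Fact 1.** *Let $y_j>0$ and $c_j\ge0$ for $j\in A$. Then*
$$\Big(\sum_{j\in A}c_jy_j\Big)^2\le\|c\|\sum_{j\in A}c_jy_j\Big(y_j+\sum_{l\in A\cap N(j)}y_l\Big).$$

*Proof.* Give each $j\in A$ an independent exponential clock of rate $y_j$. Those that ring before all their neighbors form an independent set. Hence $\sum_j c_jy_j/(y_j+\sum_{l\in A\cap N(j)}y_l)\le\|c\|$. Now apply Cauchy–Schwarz. □

### B. Design Details

Fix $0<\varepsilon\le1$, and set
$$h=\frac1{8d},\quad \zeta=\frac h{72d^2},\quad K=440d^3,\quad \Delta=\frac\varepsilon{30},\quad \lambda=\frac{\Delta}{720d^3}.$$
Let $T=\lceil\log_{1+h}(2n)\rceil$ and $s_t=\lambda h(1+h)^t/((1+h)^T-1)$. For $0\le t\le T$,
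$$\sum_{t'<T}s_{t'}=\lambda,\qquad ns_0\le\lambda h,\qquad s_t\le2\lambda h,\qquad\sum_{t'<t}s_{t'}\le\frac{s_t}h. \tag{2}$$

Every $j\in\mathcal N$ starts with demand $y_j(0)=s_0$. Its current and accumulated loads are
$$Y_j(t)=\sum_{l\in A\cap N(j)}y_l(t),\qquad L_j(t)=\sum_{t'<t}Y_j(t').$$
Demands evolve by
$$y_j(t+1)=(1+h)\,y_j(t)\,\big(1-Y_j(t)\big)\,e^{-\zeta(L_j(t)-1)_+}. \tag{3}$$
Thus bidders outside $A$ feel load but exert none. The outputs are
$$z_j^A=\sum_{t<T}y_j(t),\qquad L_j^A=L_j(T)=\sum_{l\in A\cap N(j)}z_l^A.$$

Without its last factor, (3) is Lotka–Volterra competition, and $L_j^A$ can be of order $\log n$. The last factor is a brake that keeps the loads bounded. It is weak enough for the competition to absorb the sensitivity that it adds.

### C. Analysis of the Sharing Process

#### 1) Bounded Loads

**Lemma 1.** *For all $t\le T$ and $c\ge0$, we have $0<y_j(t)\le s_t$ and $\sum_{j\in A}c_jy_j(t)\le2h\|c\|$. In particular, $\sum_{l\in A\cap N(j)}y_l(t)\le1/4$. This remains true if an extra term in $[0,s_t]$ is added to each $Y_j(t)$.*

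*Proof.* The case $t=0$ follows from (2). Assume the claims at time $t$. By (1), $Y_j(t)\le1/4+s_t\le1/2$, so $0<y_j(t+1)\le s_{t+1}$.

Normalize $\|c\|=1$ and let $Q=\sum_{j\in A}c_jy_j(t)\le2h$. By Fact 1,
$$\sum_{j\in A}c_jy_j(t+1)\le(1+h)(Q+s_tQ-Q^2).$$
The right side is increasing for $Q\le1/2$. Since $s_t\le h$, it is at most $2h(1+h)(1-h)\le2h$. □

**Lemma 2.** *For every $j\in\mathcal N$, we have $0<z_j^A\le\lambda$ and $L_j^A\le K$. If $L_j^A\le1$, then $z_j^A\ge\lambda e^{-2L_j^A}$.*

*Proof.* The first claim follows from Lemma 1. If $L_j^A\le1$, the brake never acts on $j$. The last claim then follows from $1-Y\ge e^{-2Y}$ for $0\le Y\le1/2$.

To bound the load, let $R=1+2h/\zeta=1+144d^2$. Call a step $t<T$ *early* for $l\in A$ if $L_l(t)<R$. Let $e_l$ be the sum of $y_l(t)$ over the early steps.

Go through the early pairs $(l,t)$ in order of $t$. Give $l$ a subset of $[0,R+1]$ of measure $y_l(t)$, disjoint from everything already given to $l$ or its neighbors. There is room, since these sets and the new one have total measure at most $L_l(t)+Y_l(t)+\lambda\le R+1$. The owners of any one point form an independent set. Hence
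$$\sum_{l\in A\cap N(j)}e_l\le d(R+1).$$

An early step multiplies $y_l$ by at most $1+h$. Any other step multiplies it by at most $(1+h)e^{-2h}\le1-h/2$. Summing the increments of $y_l$ gives
$$-s_0\le he_l-\tfrac h2(z_l^A-e_l),$$
so $z_l^A\le3e_l+2s_0/h$. Therefore $L_j^A\le3d(R+1)+2\lambda\le K$. □

#### 2) Bounded Influence

The next lemma is the core of the paper. Its vectors are indexed by all of $\mathcal N$.

**Lemma 3.** *For $i\notin A$ and $A'=A\cup\{i\}$,*
$$\|\ln z^{A'}-\ln z^A\|+4\,\|L^{A'}-L^A\|\le\Delta.$$

*Proof.* Let $f(t)\le s_t$ be the demand of $i$ in the process for $A'$. For $\mu\in[0,1]$, run the process for $A$ with $\mu f(t)$ added to $Y_j(t)$ for each $j\in N(i)$. This is the process for $A$ at $\mu=0$, and the process for $A'$ at $\mu=1$. Lemma 1 applies throughout.

All quantities are Lipschitz in $\mu$. Fix a $\mu$ at which they are all differentiable, and denote derivatives by dots. Let $C=36d^2$. We prove by induction that
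$$D(t):=\sum_{j\in A}|\dot y_j(t)|\le Cs_t. \tag{4}$$
We have $D(0)=0$. Assume (4) up to time $t$.

*Relative changes.* By (1) and (2), for $t'\le t$,
$$\|\dot Y(t')\|\le d\,(D(t')+s_{t'})\le2dCs_{t'},\qquad\|\dot L(t')\|\le 2dCs_{t'}/h. \tag{5}$$
Take logarithms in (3) and use $Y_j\le1/2$. This gives
$$\frac{|\dot y_j(t)|}{y_j(t)}\le\xi_j(t):=\sum_{t'<t}\big(2|\dot Y_j(t')|+\zeta|\dot L_j(t')|\big).$$
Since $\zeta\le h$, (2) and (5) imply
$$\|\xi(t)\|\le M_t:=6dCs_t/h. \tag{6}$$

*One step.* Omit the argument $t$. Differentiating (3) gives
$$\frac{|\dot y_j(t+1)|}{1+h}\le\Big|(1-Y_j)\dot y_j-y_j\!\!\sum_{l\in A\cap N(j)}\!\!\dot y_l\Big|+s_ty_j\mathbf 1_{j\in N(i)}+\zeta y_j|\dot L_j|. \tag{7}$$
We sum over $j\in A$. By Lemma 1, the second terms total at most $s_t/4$. By Lemma 1 and (5), the third terms total at most $2h\zeta\|\dot L\|\le4d\zeta Cs_t$.

Let $\sigma_j\in\{\pm1\}$ be the sign of the expression inside the first absolute value on the right of (7). Conflicts are symmetric, so the first terms total
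$$\sum_{l\in A}\sigma_l\dot y_l\Big(1-Y_l-\sum_{j\in A\cap N(l)}\sigma_j\sigma_ly_j\Big).$$
Let $Y_l^{=}$ be the total demand of the neighbors of $l$ in $A$ that have sign $\sigma_l$. Neighbors of the opposite sign cancel in the parenthesis, which equals $1-2Y_l^=-\mu f\,\mathbf 1_{l\in N(i)}$. This lies in $[0,1-2Y_l^=]$. So the first terms total at most
$$D-2\sum_{l\in A}|\dot y_l|Y_l^=\ \le\ (1+2s_t)D-2\sum_{l\in A}|\dot y_l|(y_l+Y_l^=).$$

Write $D=D_++D_-$ according to $\sigma$. Apply Fact 1 to each sign class, with $c_l=|\dot y_l|/y_l$. By (6),
$$\sum_{l\in A}|\dot y_l|(y_l+Y_l^=)\ge\frac{D_+^2+D_-^2}{M_t}\ge\frac{D^2}{2M_t}.$$
The first terms therefore total at most $(1+2s_t)D-D^2/M_t$. This is increasing for $D\le M_t/2$, and $D\le Cs_t\le M_t/2$. Hence
$$\frac{D(t+1)}{1+h}\le Cs_t\Big(1-\frac h{6d}+2s_t+\frac1{4C}+4d\zeta\Big).$$
Each of the last three terms is at most $h/(18d)$. Thus $D(t+1)\le Cs_{t+1}$, which proves (4).

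*Conclusion.* Summing the first bound in (5) gives $\|\dot L(T)\|\le2dC\lambda=72d^3\lambda$. Since $\xi_j(t)$ is nondecreasing in $t$, we have $|\dot z_j|/z_j\le\xi_j(T)$. Also $\|\xi(T)\|\le M_T\le432d^3\lambda$. Integrating over $\mu$ gives the bound $(432+4\cdot72)d^3\lambda=\Delta$. □

## V. PACE: A Jointly Private and Strategy-Proof Spectrum Auction Mechanism

### A. Design Rationale

PACE groups bids into geometric tiers and shares the channel separately within each tier. A bidder then disturbs only one sharing process, however wide the range of bids. Each share is discounted for competition from higher tiers, in a way that makes moving up a tier never harmful.

Shares are rounded to winners, and some bidders who could win are rejected at random. An unused area can thus always be explained without the bidder whom we wish to hide.

### B. Design Details

PACE uses nondecreasing score functions $\psi_i\ge0$. For revenue, they are those of Theorem 2. For welfare, $\psi_i(b)=b$, and no prior is needed.

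**Phase 1: Tier Assignment.** Toss a fair coin for each bidder $i$. On heads, set $\tilde b_i=b_i$. On tails, set $\tilde b_i=b_iU_i^2$, where $U_i$ is uniform on $[0,1]$. The weight of $i$ is $w_i=\psi_i(\tilde b_i)$.

Let $B=12K+1$. A bidder with $w_i>0$ has tier $\tau_i=\lfloor\log_Bw_i\rfloor$. Let $A_\tau$ be the set of bidders in tier $\tau$.

**Phase 2: Channel Sharing.** Run (3) for each nonempty $A_\tau$. Define
$$\Phi_j^A=\ln(\lambda/z_j^A)+4L_j^A\ge0,$$
which is zero for $A=\emptyset$. The *share* of $j$ is $x_j=0$ if $w_j=0$, and otherwise
$$x_j=z_j^{A_{\tau_j}}\exp\Big(-\sum_{\tau>\tau_j}\Phi_j^{A_\tau}\Big). \tag{8}$$

**Phase 3: Winner Determination.** Nominate each $j$ independently with probability $p_j=x_j/(8Kd)$. Each nominee with no nominated neighbor wins independently with probability
$$a_j=\frac1{4d\prod_{l\in N(j)}(1-p_l)}. \tag{9}$$

**Phase 4: Payment Scheme.** A winner whose coin showed heads pays $b_i$. A winner whose coin showed tails receives a rebate of $b_i$. Losers pay nothing. The resampling in Phase 1 and this rule are taken from [14].

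The winners form an independent set. One time step of Phase 2 costs $O(n^2)$ over all tiers together, so the total cost is $O(dn^2\log n)$.

### C. Analysis of PACE

For $w_j>0$, write $z_j=z_j^{A_{\tau_j}}$ and $H_j=\sum_{\tau>\tau_j}L_j^{A_\tau}$. We first check that Phase 3 is well defined.

**Lemma 4.** *For every $c\ge0$, we have $\sum_jc_jx_j\le4K\|c\|$. Consequently $a_j\le1/(2d)$, and given $w$, bidder $j$ wins with probability exactly $x_j/(32Kd^2)$.*

*Proof.* Mark each $j$ of positive weight independently with probability $z_j/(2K)$. Keep a marked bidder if it has no marked neighbor in the same or a higher tier. The kept bidders form an independent set.

By Lemma 2, $j$ has no marked neighbor in its own tier with probability at least $1/2$. It has none in a higher tier with probability at least $e^{-H_j}$. Since $x_j\le z_je^{-4H_j}$, it is kept with probability at least $x_j/(4K)$. This proves the first claim.

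With (1), we get $\sum_{l\in N(j)}p_l\le1/2$. So the product in (9) is at least $1/2$, and the winning probability is $p_j/(4d)$. □

#### 1) Strategy-proofness

**Lemma 5.** *The share $x_j$ is nondecreasing in $w_j$.*

*Proof.* It suffices to consider a move from tier $\tau-1$ to tier $\tau$. Let $A$ be the set of other bidders in tier $\tau$, and let $A'=A\cup\{j\}$. Tiers above $\tau$ contribute the same factor to (8) before and after the move. Apart from this factor, the old share is at most $\lambda e^{-\Phi_j^A}=z_j^Ae^{-4L_j^A}$, and the new share is $z_j^{A'}$.

If $L_j^A\ge1/2$, Lemma 3 gives $z_j^{A'}\ge e^{-\Delta}z_j^A\ge z_j^Ae^{-4L_j^A}$.

Suppose instead that $L_j^A<1/2$. Lemma 3 gives $z_l^{A'}\le2z_l^A$ for every $l$, so $L_j^{A'}\le2L_j^A\le1$. By Lemma 2, $z_j^{A'}\ge\lambda e^{-4L_j^A}\ge z_j^Ae^{-4L_j^A}$. □

**Theorem 3.** *PACE is strategy-proof, and every bidder's expected payment is nonnegative.*

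*Proof.* Fix the other bids, and let $q(\beta)$ be the probability that $i$ wins given $\tilde b_i=\beta$. By Lemmas 4 and 5, $q$ is nondecreasing. So is $\bar q(b)=\int_0^1q(bu^2)\,du$. A bid $b$ has winning probability and expected payment
$$X(b)=\frac{q(b)+\bar q(b)}2,\qquad P(b)=b\,\frac{q(b)-\bar q(b)}2.$$
Therefore
$$bX(b)-P(b)=b\,\bar q(b)=\sqrt b\int_0^{\sqrt b}q(r^2)\,dr.$$
The right side tends to $0$ as $b\to0$. It is locally absolutely continuous for $b>0$, with derivative $X(b)$ almost everywhere. Hence $P=\mathrm{Pay}[X]\ge0$, and Theorem 1 gives truthfulness. No winner pays more than its bid, and no loser pays. □

#### 2) Welfare and Revenue

**Lemma 6.** $\sum_jw_jx_j\ge\lambda\|w\|/(16B)$.

*Proof.* Let $Z_\tau=\sum_{j\in A_\tau}z_j$, and let $S\subseteq A_\tau$ be independent. By Lemma 2, at most $e^2Z_\tau/\lambda$ members of $S$ have $L_j^{A_\tau}\le1$. By (1), at most $dZ_\tau$ members have $L_j^{A_\tau}>1$. So $|S|\le8Z_\tau/\lambda$. Applying this to each tier of a maximum-weight independent set gives
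$$\sum_\tau B^\tau Z_\tau\ge\frac{\lambda\|w\|}{8B}. \tag{10}$$

If $H_j\le1$, Lemma 2 gives $\sum_{\tau>\tau_j}\Phi_j^{A_\tau}\le6H_j$, and hence $x_j\ge z_j(1-6H_j)$. The last inequality is trivial if $H_j>1$. By symmetry of conflicts and Lemma 2,
$$\sum_{j\in A_\tau}z_jH_j=\sum_{\tau'>\tau}\ \sum_{l\in A_{\tau'}}z_lL_l^{A_\tau}\le K\sum_{\tau'>\tau}Z_{\tau'}.$$
Since $\sum_{\tau<\tau'}B^\tau=B^{\tau'}/(B-1)$, it follows that
$$\sum_jw_jx_j\ge\Big(1-\frac{6K}{B-1}\Big)\sum_\tau B^\tau Z_\tau=\frac12\sum_\tau B^\tau Z_\tau.$$
Now use (10). □

**Theorem 4.** *Let the claw number be at most $d$, let $0<\varepsilon\le1$, and put $\gamma=\lambda/(512BKd^2)=\Omega(\varepsilon/d^{11})$. Under truthful bidding:*

1. *With welfare scores, the expected welfare of PACE is at least $\gamma\|v\|/2$ on every input.*
2. *With the priors and scores of Theorem 2, its expected revenue, net of rebates, is at least $\gamma\,\mathcal{REV}^*/4$ for every placement of the sites.*

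*Proof.* By Lemmas 4 and 6, the expected total weight of the winners, given $w$, is at least $\gamma\|w\|$. Each member of an optimal set for $\psi(v)$ keeps its full score with probability at least $1/2$. Hence $\mathbf E[\|w\|\mid v]\ge\|\psi(v)\|/2$. With welfare scores we have $v_i\ge w_i$, which proves part 1.

For part 2, define $q$ and $\bar q$ as in Theorem 3, averaging also over the other bidders' values. Then $q$ is a nondecreasing function of $\psi_i(\beta)$ that vanishes when $\psi_i(\beta)=0$. Since $\mathrm{Pay}[\bar q]\ge0$, bidder $i$ pays in expectation at least
$$\tfrac12\mathbf E\,\mathrm{Pay}[q](v_i)=\tfrac12\mathbf E[\psi_i(v_i)q(v_i)]\ge\tfrac12\mathbf E[\psi_i(\tilde b_i)q(\tilde b_i)]=\tfrac12\mathbf E[w_i\mathbf 1_{i\text{ wins}}].$$
Here we used Theorem 2 and $\tilde b_i\le v_i$. Sum over $i$ and use $\mathcal{REV}^*=\mathbf E\|\psi(v)\|$. □

#### 3) Differential Privacy

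**Theorem 5.** *If the claw number of $\Theta$ is at most $d$ and $0<\varepsilon\le1$, then PACE is $\varepsilon$-jointly private.*

*Proof.* Fix a bidder $i$, and condition on the randomness of Phase 1. Each other bidder's payment is now determined by its own bid and whether it wins. So it suffices to consider the set of winners other than $i$.

When $w_i=0$, the law of this set does not depend on $\theta_i$. We show that raising $w_i$ from $0$ to any positive number, at any site, changes each log-probability by at most $15\Delta=\varepsilon/2$. Two such comparisons prove the theorem.

*The shares.* Use primes for quantities after the change. Only one tier changes. By (8) and Lemma 3, $\|\ln x'-\ln x\|\le\Delta$ on the bidders $j\ne i$ of positive weight. For these bidders, $|x_j'-x_j|\le(x_j+x_j')|\ln x_j'-\ln x_j|$. Lemma 4 and $x_i'\le\lambda$ then give $\|x'-x\|_1\le8K\Delta+\lambda$. Hence
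$$\eta:=\|p'-p\|_1\le2\Delta/d.$$
Also $|\ln(1-p_l')-\ln(1-p_l)|\le2|p_l'-p_l|$. So (1) and (9) give $\|\ln a'-\ln a\|\le2d\eta$.

*The winners.* Let $S\subseteq\mathcal N\setminus\{i\}$ be an independent set of bidders of positive weight. Every other set has probability zero in both cases. Let $N(S)$ be the set of neighbors of $S$, and let $\mathcal R$ be the random set of nominees outside $S\cup N(S)$. The winners other than $i$ are exactly $S$ with probability
$$\prod_{j\in S}p_ja_j\cdot\prod_{l\in N(S)}(1-p_l)\cdot\mathbf E\,\Psi(\mathcal R),\qquad \Psi(\mathcal R)=\prod_{\substack{j\text{ isolated in }\mathcal R\\ j\ne i}}(1-a_j).$$
The logarithm of the first product changes by at most $\Delta+2d\eta$. That of the second changes by at most $2\eta$. We change the last factor in two steps.

First replace $a$ by $a'$. Both are at most $1/2$, so $|\ln(1-a_j')-\ln(1-a_j)|\le|\ln a_j'-\ln a_j|$. The isolated members of $\mathcal R$ form an independent set. Hence $\ln\Psi(\mathcal R)$ changes by at most $2d\eta$ for every $\mathcal R$.

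Next move $p$ to $p'$ along a line segment. Adding a bidder $l$ to $\mathcal R$ either creates one isolated member or destroys at most $d$ of them. So it multiplies $\Psi$ by a factor between $1/2$ and $(1-\frac1{2d})^{-d}\le2$. Thus $\mathbf E\Psi=(1-p_l)E_0+p_lE_1$, where $E_0$ and $E_1$ do not depend on $p_l$ and $E_1/E_0\in[1/2,2]$. It follows that $|\partial\ln\mathbf E\Psi/\partial p_l|\le1$, and this step costs at most $\eta$.

The total change is at most $\Delta+(4d+3)\eta\le15\Delta$. □

**Corollary 1.** *Suppose that there are $k$ identical channels and each bidder wants one. Then a variant of PACE satisfies Theorems 3–5 with $\gamma$ replaced by $\gamma/(d+1)$, measured against the optimum for $k$ channels.*

*Proof.* Assign each bidder a uniformly random channel. Run PACE on $\Theta\times\{1,\dots,k\}$, with conflicts only within a channel. The claw number is still at most $d$, so Theorems 3 and 5 hold for every assignment.

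Let $O$ be a union of $k$ independent sets. A member of $O$ has at most $dk$ neighbors in $O$, and on average at most $d$ of them share its channel. By Jensen's inequality, it precedes all of these in a random order with probability at least $1/(d+1)$. The members that do so are independent in the new graph. So, for any nonnegative weights, the new optimum is in expectation at least $1/(d+1)$ times the old one. Apply Theorem 4. □

## VI. Impossibility Results

### A. Methodology

Throughout this section there is one channel and a public conflict graph. In Theorem 6, each bidder is independently *active* with some probability $r$. It then has a known positive value, and otherwise has value zero.

For such priors, $\mathcal{REV}^*=\mathbf E\|v\|$, and an individually rational auction earns at most its welfare. The bounds on welfare therefore apply to revenue as well. They assume neither truthfulness nor efficiency.

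If an event $\mathcal F$ is determined by the winners other than $j$, joint privacy gives $\Pr[\mathcal F\mid j\text{ active}]\le e^\varepsilon\Pr[\mathcal F]$. Hence
$$\Pr[j\text{ active and }\mathcal F]\le re^\varepsilon\Pr[\mathcal F]. \tag{11}$$
The second construction below adapts the disjoint groups of [21]. The third adapts the layered random graphs of [22].

### B. Welfare and Revenue

**Theorem 6.** *In each case below, there are a graph and priors for which every $\varepsilon$-jointly private mechanism has expected welfare at most $\rho\,\mathbf E\|v\|$.*

1. *For $\varepsilon\le1$: a complete graph, with $\rho=5\varepsilon$.*
2. *For any $\varepsilon$ and $d$: a complete multipartite graph of claw number at most $d$, with $\rho=4/d$.*
3. *For any $\varepsilon$, $g$ and $\rho>0$: a graph with no cycle of length at most $g$.*

*Proof.* 1) Take $n=\lceil1/\varepsilon\rceil$, $r=1/n$ and unit values. Let $\pi_j$ be the probability that $j$ wins when everyone is active, so that $\sum_j\pi_j\le1$. On any profile where $j$ is active, it wins with probability at most $e^{\varepsilon(n-1)}\pi_j\le e\pi_j$. The expected welfare is thus at most $e/n\le e\varepsilon$, while $\mathbf E\|v\|\ge1-1/e$.

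2) Take parts of size $d$, unit values and $r=e^{-\varepsilon}/d$. With enough parts, some part is entirely active with probability at least $1/2$. Then $\mathbf E\|v\|\ge d/2$.

Let $\mathcal F_j$ be the event that another member of the part of $j$ wins. All winners lie in one part, so $\sum_j\Pr[\mathcal F_j]\le d$. If there are two or more winners, each of them satisfies $\mathcal F_j$. By (11), the expected welfare is at most $1+re^\varepsilon d=2$.

3) *The graph.* Fix $m\ge2$, and let $r=1/m$ and $\kappa=1/m^2$. Take layers $V_1,\dots,V_m$ with $|V_s|=M(2/\kappa^2)^s$, where $M$ is large. Each vertex independently chooses one uniformly random neighbor in each earlier layer. The *density* of a subset of $V_s$ is its size divided by $|V_s|$.

Fix $t$ and sets $F_s\subseteq V_s$ of densities $f_s$, for $s<t$. By Hoeffding's inequality, the vertices of $V_t$ with no neighbor in any $F_s$ have density at most
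$$\prod_{s<t}(1-f_s)+\kappa, \tag{12}$$
except with probability $e^{-2\kappa^2|V_t|}$. There are at most $2^{\kappa^2|V_t|}$ choices of these sets. So (12) holds for all $t$ and all choices, with probability tending to one as $M\to\infty$.

Any $u$ given edges are all present with probability at most $M^{-u}$, and there are $O(M)$ vertices. The expected number of cycles of length at most $g$ is therefore bounded as $M\to\infty$. Choose a graph that satisfies (12) and has at most $\kappa M$ such cycles. Delete one vertex from each, and continue to measure densities against the original layers.

An active vertex of $V_s$ has value $1/|V_s|$. The active vertices with no active neighbor in an earlier layer form an independent set. Hence
$$\mathbf E\|v\|\ge m(1-\kappa)r(1-r)^{m-1}\ge1/4.$$

*The mechanism.* Let $t^*$ be the last layer in which the winners have density at least $2\kappa$, or $0$ if there is none. Later layers contribute welfare at most $2\kappa m=2/m$. Layer $t^*$ contributes at most the largest density of active vertices in any layer. For large $M$, this has expectation at most $2/m$.

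For $j\in V_s$, let $\mathcal F_j$ be the event that $t^*>s$ and no neighbor of $j$ wins. It is determined by the winners other than $j$, and it holds for every winner before layer $t^*$. Let $F_s$ be the set of remaining $j\in V_s$ for which it holds, and let $f_s$ be its density. Note that $f_s=0$ for $s\ge t^*$.

No winner has a neighbor in any $F_s$. If $t^*\ge1$, (12) therefore gives $\prod_{s<t^*}(1-f_s)\ge\kappa$. So in all cases $\sum_sf_s\le\ln(1/\kappa)=2\ln m$. By (11), the layers before $t^*$ contribute at most $2re^\varepsilon\ln m$ in expectation.

The expected welfare is thus at most $(4+2e^\varepsilon\ln m)/m$. This is below $\rho/4$ for large $m$. □

**Theorem 7.** *Fix $0<\varepsilon\le1$ and a graph $H$. The following are equivalent.*

1. *$H$ is a star or has no edges.*
2. *For some $c>0$, every conflict graph with no induced $H$ has an $\varepsilon$-jointly private mechanism with expected welfare at least $c\|v\|$ for all $v$.*
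3. *Statement 2 holds with a strategy-proof mechanism that runs in polynomial time.*

*Proof.* If $H$ is a star or has no edges, graphs with no induced $H$ have claw number at most $|V(H)|$. So Theorems 3–5 show that 1 implies 3. Clearly 3 implies 2.

Suppose that 1 fails. If $H$ has a cycle, then the graphs of Theorem 6(3), with $g=|V(H)|$, contain no copy of $H$. So 2 fails.

Otherwise $H$ is a forest that has an edge and is not a star. Then $H$ is not complete multipartite, so it is not an induced subgraph of any complete multipartite graph. Letting $d\to\infty$ in Theorem 6(2) shows that 2 fails. □

### C. Payments

The rebates in Phase 4 cannot be avoided if the welfare guarantee is to hold for all values.

**Theorem 8.** *Let $c>0$, and let $n\ge3/c$ bidders all conflict. No strategy-proof, $\varepsilon$-jointly private mechanism whose payments are always nonnegative has expected welfare at least $c\|v\|$ for all $v\in[0,\infty)^n$.*

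*Proof.* A zero bid must pay zero, so Theorem 1 applies. Let $X_i$ and $P_i$ be the winning probability and expected payment of $i$ when the others bid zero. Since $X_i$ is bounded and monotone,
$$\frac{P_i(b)}b=X_i(b)-\frac1b\int_0^bX_i(s)\,ds\to0\quad\text{as }b\to\infty.$$

When everyone bids $t$, some $i$ wins with probability at most $1/n\le c/3$. If $i$ raises its bid to $nt$, the welfare guarantee makes it win with probability at least $c-1/n\ge2c/3$. By Theorem 1, it then pays at least $ct/3$ in expectation.

Now lower the other bids to zero, one at a time. Since payments are nonnegative, joint privacy gives $P_i(nt)\ge e^{-\varepsilon n}ct/3$. For large $t$, this contradicts the limit above. □

## VII. Conclusion

Joint differential privacy does not require a large supply. When the claw number is bounded, a single channel can be sold privately, truthfully and efficiently for a fraction of the optimal welfare or revenue that does not shrink as the market grows. For fixed $d$ and $\varepsilon\le1$, the best such fraction is $\Theta(\varepsilon)$. Among classes with one forbidden induced subgraph, bounded claw number is also necessary.

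The exact dependence on $d$ remains open: for fixed $\varepsilon$, the loss lies between order $d$ and order $d^{11}$. It also remains open whether the result extends to bidders with several alternative bundles.
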